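# Maximum TSP in Bidirected Graphs: Beyond 2/3 by Local Search with Cycle Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bidirected graph every node has two ends, edges join ends, and a tour must enter each node at one end and leave it at the other. Maximum asymmetric TSP is the special case in which every edge of positive weight joins an out-end to an in-end. The path version of the general problem is the scaffolding problem of genome assembly.

Kaplan, Lewenstein, Shafrir and Sviridenko gave a 2/3-approximation for maximum asymmetric TSP. We extend their theorem to all complete bidirected graphs with nonnegative weights, and we raise the ratio. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time $(40/57-\varepsilon)$-approximation, for both tours and Hamiltonian paths, where $40/57>0.7017$. The best previous ratio for scaffolding was $5/9-\varepsilon$. On directed graphs our ratio is slightly above the 7/10 of Paluch, though below the 3/4 that she announced in an earlier preprint.

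The algorithm runs a local search on matchings with a penalty for every cycle. Its analysis bounds the number of cycles created by alternating exchanges through a dimension argument in the cycle space.

## 1 Introduction

In the *maximum asymmetric TSP* we are given a complete directed graph with nonnegative arc weights, and we seek a Hamiltonian cycle of maximum weight. Kaplan, Lewenstein, Shafrir and Sviridenko [7] obtained the ratio 2/3 by rounding a linear program into two cycle covers with no 2-cycle in common. Paluch, Elbassioni and van Zuylen [11] later reached the same ratio by a simpler method, and Paluch [10] improved it to 7/10. An earlier preprint of Paluch [9] announces 3/4. She describes [10] as a simpler and weaker version of that work, and notes that a fully detailed version of it would be significantly longer.

In applications the objects to be ordered can often be used in either direction. A DNA fragment, for example, may come from either strand. The natural model is then a *bidirected graph*: each node has two *ends*, each pair of ends of different nodes has a weight, and a tour uses both ends of every node. We call the resulting problem *maximum bidirected TSP*. It contains both the asymmetric and the symmetric maximum TSP.

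The path version is the *scaffolding problem*. It is usually stated as finding a heaviest Hamiltonian path that contains a prescribed perfect matching of weight zero. A ratio of 1/2 is known for it [2], and Chen, Harada, Guo and Wang [3] obtained $5/9-\varepsilon$. This is still the ratio used in the recent work of Yamano and Shibuya [13].

| | Directed graphs | Bidirected graphs |
|---|---|---|
| Earlier work | 2/3 [7, 11], 7/10 [10], 3/4 announced [9] | 1/2 [2], $5/9-\varepsilon$ [3] |
| This paper | $40/57-\varepsilon$ | $40/57-\varepsilon$ |

Table 1: Approximation guarantees for maximum TSP with arbitrary nonnegative weights

The rounding of [7] depends on the graph of in-ends and out-ends being bipartite. On the ends of a bidirected graph, a regular multigraph need not contain any perfect matching, so there is no decomposition into cycle covers to start from. We use a different method and obtain a deterministic $(40/57-\varepsilon)$-approximation for maximum bidirected TSP (Theorem 6.1). It needs no triangle inequality. Its running time is polynomial for fixed $\varepsilon$, with an exponent proportional to $1/\varepsilon$. The consequences are as follows.

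1. The ratio for scaffolding rises from $5/9-\varepsilon$ to $40/57-\varepsilon$. This is our main improvement over earlier work.

2. Maximum asymmetric TSP has a 0.701-approximation. The margin over 7/10 is small, and we do not reach the ratio announced in [9]. The point is that a ratio above 7/10 can be had without any use of directions.

3. Through a reduction of [13], the ratio for maximum compression of strings with reverse complements rises from $5/9-\varepsilon$ to $40/57-\varepsilon$.

**An overview of our technique:** We look for a heavy matching $M$ on the ends. It may close cycles, and each cycle costs us its lightest edge. We therefore maximize, by local search, the weight of $M$ minus a penalty for each cycle. To compare $M$ with an optimal solution $T$, we cut their symmetric difference into short alternating pieces and apply one piece at a time. A piece destroys some cycles and creates others. Since $T$ is acyclic, the created cycles leave linearly independent traces on $M\setminus T$, and this limits their number.

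Two further ingredients are needed. First, 2-cycles require an extra penalty, which we risk paying whenever $T$ contains the reverse of an edge of $M$. We offset this cost against the edges that $T$ shares with $M$. For this we add a linear term to the objective and adjust it over polynomially many rounds. Second, some cycles of $M$ take part in creating more cycles than they pay for. We make up the difference by a final patching step, which opens short cycles by inserting new edges.

Several of these tools come from elsewhere. Local search on a modified objective is known as non-oblivious local search [8, 6]. Short alternating exchanges are standard for weighted matching [12], and local search has been used to exclude triangles from 2-matchings [1]. The linear term is adjusted by the online gradient descent of Zinkevich [14]. Our way of excluding new cycles in the patching step is related to Paluch's "safe edges" [9, 10].

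**Roadmap:** Section 2 gives the definitions and the algorithm. Section 3 describes the patching step. Section 4 proves the exchange inequality on which the analysis rests. Section 5 analyzes the local search and the choice of the linear term. Section 6 proves the main theorem, and Section 7 derives the applications.

## 2 Preliminaries, definitions and algorithm outline

There are $n\ge2$ nodes, each with two ends. The set $E$ of *edges* consists of all pairs of ends that belong to different nodes, so $|E|\le2n^2$. Each edge has a nonnegative integer weight $w(e)$. Let $W$ be the largest weight; we assume $W>0$. We write $\chi^M$ for the incidence vector of $M\subseteq E$, and $\triangle$ for symmetric difference.

A *matching* is a set of edges that uses no end twice. Viewed on the nodes, a matching is a multigraph of maximum degree two, so its components are paths and cycles. Unless we say otherwise, paths and cycles are meant in this sense.

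A *path collection* is a matching without cycles. Every path collection extends to a Hamiltonian path and to a tour. Let $OPT$ be the maximum weight of a path collection, which is also the maximum weight of a Hamiltonian path. Clearly $W\le OPT$.

The *twin* $\bar e$ of an edge $e$ joins the other two ends of the same two nodes. The 2-cycles of a matching are exactly the twin pairs it contains. Put
$$b_e=b_{\bar e}=\min\{w(e),w(\bar e)\}.$$
For a cycle $C$, let $m(C)$ be the weight of its lightest edge. For a matching $M$, let $L(M)$ be the sum of $m(C)$ over all its cycles, and let $L_2(M)$ be the same sum over its 2-cycles. The *penalty* of $M$ is
$$\Lambda(M)=15L(M)+7L_2(M).$$

For $x\in[0,1]^E$ define a vector $h^x$ and a potential $\Phi_x$ by
$$h^x_e=-b_e\max\{9(x_{\bar e}-x_e),\;3x_{\bar e}-5x_e\},$$
$$\Phi_x(M)=39\,w(M)+h^x\cdot\chi^M-\Lambda(M).$$
Note that $|h^x_e|\le9b_e$.

For an edge $e$ of a matching $M$, put $t_e=\min\{b_e,m(C)\}$ if $e$ lies on a 3-cycle $C$ of $M$, and $t_e=0$ otherwise. For $z\in\mathbb R^E$ define
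$$H_M(z)=\sum_{e\in M}\Big(9(b_e-t_e)(z_{\bar e}-z_e)+t_e(3z_{\bar e}-5z_e)\Big),$$
$$R_{x,M}(z)=h^x\cdot(z-\chi^M)-H_M(z).$$
The function $R_{x,M}$ is affine in $z$. The coefficient of $z_e$ in $H_M$ is the sum of a term in $[-9b_e,0]$ and a term in $[0,9b_e]$. Hence
$$\text{the coefficient of } z_e \text{ in } R_{x,M} \text{ has absolute value at most } 18b_e\le18w(e).\tag{1}$$

Given $\varepsilon\in(0,1)$, let $p=\lceil2/\varepsilon\rceil$ and $q=pn^2$. The algorithm starts with $x=0$ and performs $q^2$ rounds. Each round has three steps.

1. Start with $M=\emptyset$. As long as some matching $M'$ satisfies $|M\triangle M'|\le4p$ and $\Phi_x(M')>\Phi_x(M)+W/(pn)$, replace $M$ by $M'$.

2. Patch $M$ into a path collection $F$ by the procedure of Section 3.

3. Let $a$ be the vector of coefficients of $R_{x,M}$. Replace each $x_e$ by the point of $[0,1]$ nearest to $x_e-a_e/(18Wq)$.

The output is the heaviest path collection found in Step 2.

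## 3 Patching a matching into paths

Fix a matching $M$. Removing a lightest edge from each cycle gives a path collection of weight $w(M)-L(M)$. In this section we improve on this by inserting edges.

Call a cycle *short* if it has at most 11 edges, and *long* otherwise. Let $M^\circ$ be obtained from $M$ by removing a lightest edge from each long cycle. An edge *touches* a cycle if one of its two nodes lies on the cycle.

For $f\in E\setminus M$, let $K_f$ be the set of edges of $M^\circ$ that share an end with $f$. If the matching $(M^\circ\setminus K_f)\cup\{f\}$ has a cycle through $f$, call it $C_f$. Define the *gain*
$$g(f)=w(f)-w(K_f)+\sum_{\substack{C\text{ a short cycle of }M\\ f\text{ touches }C}}m(C)\;-\;m(C_f),$$
where the last term is zero if $C_f$ does not exist. For a matching $T$, put $G(T)=\sum_{f\in T\setminus M}g(f)$.

**Lemma 3.1** *Given $M$, we can compute in polynomial time a path collection $F$ such that, for every matching $T$,*
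$$57\,w(F)\ge57\big(w(M)-L(M)\big)+G(T).$$

**Proof:** List the nodes on the paths of $M^\circ$, one path after another, counting isolated nodes as paths. Name the ends of these nodes *left* and *right*, so that each edge of a path joins the right end of a node to the left end of the next node. An edge between two listed nodes is a *left edge* or a *right edge* according to the end it uses at the earlier node.

Call a matching $I\subseteq E\setminus M$ *admissible* if each short cycle is touched by at most one edge of $I$, and $I$ does not contain both a left edge and a right edge. For such an $I$, consider the matching
$$N=\Big(M^\circ\setminus\bigcup_{f\in I}K_f\Big)\cup I.$$

We claim that no cycle $Z$ of $N$ contains two edges of $I$. Suppose first that $Z$ visits a node of a short cycle $C$ of $M$. At most one edge of $N$ leaves the node set of $C$, so $Z$ stays inside this set. It then contains at most one edge of $I$.

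Suppose instead that $Z$ visits only listed nodes and contains at least two edges of $I$. Removing these edges splits $Z$ into at least two intervals of the list. The earliest interval is joined to later intervals at the left end of its first node and at the right end of its last node. So $I$ contains a left edge and a right edge, a contradiction. This proves the claim.

It follows that each cycle of $N$ is either an untouched short cycle of $M$ or a cycle $C_f$ with $f\in I$. Removing a lightest edge from each of them leaves a path collection of weight at least
$$w(M)-L(M)+\sum_{f\in I}g(f).$$

An admissible set of maximum total gain can be found by two maximum weight matching computations [5], one without the left edges and one without the right edges. In both, the vertices are the short cycles and the ends of the listed nodes. An edge with both nodes on the same short cycle is given a private second vertex. We let $F$ be the path collection obtained from the better of the two solutions.

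Now let $T$ be any matching. A short cycle has at most 22 ends, so an edge of $T\setminus M$ shares a touched short cycle with at most 42 others. Greedy coloring therefore partitions the edges of $T\setminus M$ that touch short cycles into 43 admissible sets. The left edges and the right edges of $T\setminus M$ form two more. Adding empty sets, we obtain a partition of $T\setminus M$ into 57 admissible sets, and one of them has gain at least $G(T)/57$. □

## 4 Exchanges between a matching and a path collection

Throughout this section $M$ is a matching and $T$ is a path collection. The edges of $M\cap T$ are called *common*. Regard $M\triangle T$ as a graph on the ends. Its components are alternating paths and alternating cycles, and we call their edge sets *pieces*. For every piece $P$ the set $M\triangle P$ is a matching. Put
$$D=\sum_{P}\big(\Lambda(M\triangle P)-\Lambda(M)\big).$$
We prove the following exchange inequality.

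**Theorem 4.1** *For every matching $M$ and every path collection $T$,*
$$57L(M)+D+\big(w(T)-w(M)-G(T)\big)\le17\,w(M)+H_M(\chi^T).\tag{2}$$

We prove (2) one weight level at a time. Fix $\theta\ge0$. An edge is *heavy* if its weight exceeds $\theta$, and a cycle is heavy if all its edges are. A *block* is a component, with at least one edge, of the multigraph formed on the nodes by the heavy edges of $M$. A block is either a path or a heavy cycle of $M$. A *chord* of a block $Q$ is an edge of $T\setminus M$, heavy or not, with both nodes in $Q$.

For a block $Q$ we use the following numbers.

- $\ell$ is the number of its edges, $s$ is the number of its common edges, and $k=\ell-s$.
- $c$ is the number of its chords.
- $j$ is the number of edges $e\in Q$ whose twin is heavy and belongs to $T$.

The chords and the common edges of $Q$ all lie in $T$, which has no cycle. Therefore
$$c\le k\ \text{ if } Q \text{ is a path},\qquad c\le k-1\ \text{ if } Q \text{ is a cycle}.\tag{3}$$
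In particular, $k\ge1$ for a cycle. If $Q$ is not a 2-cycle, every twin counted by $j$ is a chord, so $j\le c$.

The *label* of a non-common edge of $M$ is the piece that contains it. For a cycle block, let $r$ be the number of distinct labels on it. Exactly $r$ pieces destroy this cycle.

### 4.1 Counting the cycles that are created

A piece $P$ *creates* a cycle if that cycle belongs to $M\triangle P$ and not to $M$.

**Lemma 4.2** *There are integers $d=d(Q)$, one for each block, such that the number of heavy cycles created, summed over all pieces, is at most $\sum_Qd(Q)$, and the following hold.*

*(a) If $Q$ is a path, then $d=k$.*

*(b) If $Q$ is a cycle with $k\le3$, then $d-r=-1$.*

*(c) If $Q$ is a cycle with $k\ge4$, then either $d-r\le k-4$, or $d-r=k-3$ and $c\le j+2s$.*

**Proof:** Read the non-common edges of a cycle block $Q$ in cyclic order. A *run* is a maximal cyclic interval of them with the same label. Let $u$ be the number of runs, with $u=1$ if $r=1$. Call $Q$ *alternating* if $k\ge4$, $r=2$ and $u=k$.

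Suppose $Q$ is alternating, with labels $A$ and $B$. Removing the edges of $A$ from $Q$ leaves paths that we call *$A$-segments*. Each of them contains exactly one edge of $B$. The $B$-segments are defined in the same way.

The two ends used by a chord $f$ are covered by non-common edges of $Q$, and these edges lie in the same piece as $f$. If that piece is $A$, then $f$ joins two free ends of $A$-segments, and similarly for $B$. Call $f$ *closing* if the two ends belong to the same segment, and *linking* otherwise. Call $Q$ *deficient* if it is alternating and has a linking chord or a closing chord that is not heavy. For each deficient block fix one such chord.

Set $d=k$ for a path, $d=u-2$ for a deficient cycle, and $d=u-1$ for any other cycle.

*The bound on created cycles.* Let $\mathcal Z$ be the family consisting of

- all heavy cycles of $M$,
- all heavy cycles created by the pieces, and
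- for each deficient block whose fixed chord is closing, the cycle formed by this chord and its segment.

A cycle of the third kind is created by the piece of its chord. It is not heavy, so it is not also of the second kind.

Regard these cycles as vectors over $GF(2)$. A cycle created by $P$ contains an edge of $P\setminus M$, and no other member of $\mathcal Z$ contains that edge. The cycles of $M$ are pairwise disjoint. Hence $\mathcal Z$ is linearly independent.

Let the *trace* of an edge set be its intersection with $M\setminus T$. Every vector in the span of $\mathcal Z$ is a subset of $M\cup T$ with even degree at every node. If its trace is empty, it lies in $T$, and so it is empty. Thus the traces of the members of $\mathcal Z$ are linearly independent as well.

All these traces are supported on the non-common edges of blocks. They also satisfy linear constraints, because each member of $\mathcal Z$ is an entire component of $M$ or of some $M\triangle P$.

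- In each of these matchings, the edges of a run are either all absent or all in one component. So every trace is constant on each run.
- Suppose the fixed chord of a deficient block is linking and lies in the piece $A$. Let $e,e'$ be the edges of $B$ in the two segments it joins. They are both absent from $M\triangle B$. They lie in one component of $M\triangle A$, of $M$, and of every other $M\triangle P$. So every trace has the same value at $e$ and at $e'$, although these edges belong to different runs.

The traces therefore lie in a space of dimension
$$\sum_{\text{paths}}k+\sum_{\text{cycles}}u-(\text{number of fixed linking chords}).$$
This bounds $|\mathcal Z|$. Subtracting the members of the first and third kinds leaves the bound $\sum_Qd(Q)$.

*The three properties.* Part (a) holds by definition. If $k\le3$, then $u=r$, which gives (b).

Let $k\ge4$. If $r=1$, then $d-r=-1\le k-4$. If $r\ge3$, or if $r=2$ and $u<k$, or if $Q$ is deficient, then again $d-r\le k-4$.

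In the remaining case $Q$ is alternating and not deficient. Then $d-r=k-3$, and every chord is heavy and closes a segment. Each segment is closed by at most one chord. A segment without common edges is a single edge $e$, and the only edge that can close it is $\bar e$. Each common edge lies in two segments. Hence $c\le j+2s$. □

### 4.2 Proof of the exchange inequality

By the definition of the gains,
$$w(T)-w(M)-G(T)=-w(M\setminus T)+\sum_{f\in T\setminus M}\Big(w(K_f)-\sum_{\substack{C\text{ short}\\ f\text{ touches }C}}m(C)+m(C_f)\Big).\tag{4}$$
After this substitution, both sides of (2) are linear combinations of numbers, each of which is the minimum weight of some nonempty edge set. This includes $b_e$ and $t_e$. Such a number is the integral over $\theta\ge0$ of the indicator that all edges of the set are heavy.

It therefore suffices to fix $\theta$ and prove (2) with each of these numbers replaced by its indicator. We distribute both sides among the blocks.

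*The term $57L(M)$.* Each cycle block is charged 57.

*The term $D$.* By Lemma 4.2, the part $15L$ of the penalty is covered by charging $15d$ to a path and $15(d-r)$ to a cycle.

Now consider the part $7L_2$. A created heavy 2-cycle consists of an edge $e\in M\setminus T$ and its twin $\bar e\in T\setminus M$. It is created only by the piece of $\bar e$, and the block of $e$ is not a 2-cycle. So we charge $7j$ to each block that is not a 2-cycle. A 2-cycle block is destroyed at least once, so we charge it $-7$.

*The term (4).* The first summand contributes $-k$ to each block. The sets $K_f$ contain only non-common edges, and each such edge lies in at most two of them. They therefore contribute at most $2k$. If $C_f$ is heavy, then $C_f\setminus\{f\}$ lies in one block, and $f$ is a chord of that block. These terms contribute at most $c$. So the share $y$ of any block in (4) satisfies
$$y\le k+c.\tag{5}$$

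Suppose the block is a short cycle, and let $v$ be the number of its ends covered by $T\setminus M$. The sets $K_f$ then contribute exactly $v$. Exactly $v-c$ edges of $T\setminus M$ touch the block, and each contributes $-1$. Hence
$$y\le2c-k\quad\text{for a short cycle.}\tag{6}$$

If the block is a 2-cycle, any chord $f$ shares an end with both of its edges, so $C_f$ does not exist. In this case
$$y\le c-k\le-1.\tag{7}$$

*The right side of (2).* Each block receives $17\ell$ from $17w(M)$. An edge $e$ of the block contributes to $H_M(\chi^T)$ only if its twin is heavy. Its contribution is then $3\chi^T_{\bar e}-5\chi^T_e$ if the block is a 3-cycle, and $9(\chi^T_{\bar e}-\chi^T_e)$ otherwise. In a 2-cycle the two contributions cancel. So a block receives a *budget* of at least
$$\begin{cases}34&\text{if it is a 2-cycle},\\ 51+3j-5s&\text{if it is a 3-cycle},\\ 17\ell+9j-9s=17k+8s+9j&\text{otherwise.}\end{cases}$$

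It remains to check that no block is charged more than its budget. We use (3) and Lemma 4.2 throughout.

1. *The block is a path.* By (5), the charge is at most $15k+7j+k+c\le17k+7j$.

2. *The block is a 2-cycle.* By (7), the charge is at most $57-15-7-1=34$.

3. *The block is a 3-cycle.* By (6), $y\le k-2=1-s$, so the charge is at most $43+7j-s$. This is at most $51+3j-5s$, because $j+s\le c+s\le2$.

4. *The block is a cycle with $\ell\ge4$ and $k\le3$.* The charge is $42+7j+y$, and the budget is at least $8\ell+9k+9j$.
   - If the cycle is short, then $42+y\le40+k\le32+9k\le8\ell+9k$.
   - If it is long, then $42+y\le41+2k$, while $8\ell\ge96$.

5. *The block is a cycle with $k\ge4$ and $d-r\le k-4$.* By (5), the charge is at most
$$57+15(k-4)+7j+2k-1<17k+7j.$$

6. *The block is a cycle with $k\ge4$, $d-r=k-3$ and $c\le j+2s$.* The charge is $12+15k+7j+y$.
   - If the cycle is short, (6) bounds the charge by $12+14k+9j+4s$. This is within the budget because $3k\ge12$.
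   - If it is long, (5) bounds the charge by $12+16k+8j+2s$. This is within the budget because $k+6s\ge\ell\ge12$.

These cases cover all blocks, and Theorem 4.1 follows. □

## 5 Finding the matching

Fix a path collection $T^*$ of weight $OPT$. We first bound the result of a single round, up to the error term $R_{x,M}(\chi^{T^*})$. We then show that this term is almost nonnegative on average over the rounds.

### 5.1 Local search for a fixed vector $x$

**Lemma 5.1** *Let $x\in[0,1]^E$. Step 1 stops after at most $48pn^2$ replacements. Its matching $M$ and the path collection $F$ of Step 2 satisfy*
$$57\,w(F)\ge40\,OPT+R_{x,M}(\chi^{T^*})-\frac{60}{p}\,OPT.$$

**Proof:** The potential starts at 0 and never exceeds $48nW$. Each replacement raises it by more than $W/(pn)$, which gives the first assertion.

In each component of $M\triangle T^*$, viewed on the ends, number the edges of $T^*$ consecutively. Group the numbered edges by their residue modulo $p$. Let $T$ be obtained from $T^*$ by removing the lightest of these $p$ groups. The removed weight is at most $OPT/p$. Every piece of $M\triangle T$ contains at most $2p-2$ edges of $T$, and hence at most $4p$ edges in all.

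There are at most $2n$ pieces, and none of them raises the potential by more than $W/(pn)$. Summing over the pieces gives
$$39\big(w(T)-w(M)\big)+h^x\cdot(\chi^T-\chi^M)-D\le\frac{2W}{p}.\tag{8}$$
We apply Lemma 3.1, Theorem 4.1 and (8), in this order:
$$\begin{aligned}
57\,w(F)&\ge57\,w(M)-57L(M)+G(T)\\
&\ge39\,w(M)+w(T)+D-H_M(\chi^T)\\
&\ge40\,w(T)+R_{x,M}(\chi^T)-2W/p.
\end{aligned}$$
By (1), replacing $T$ with $T^*$ changes the last expression by at most $(40+18)\,OPT/p$. Since $W\le OPT$, the lemma follows. □

### 5.2 Choosing the vector $x$

The vector $x$ serves as a guess for $\chi^{T^*}$. The next lemma says that the error term is harmless when the guess is right.

**Lemma 5.2** *For every $x\in[0,1]^E$ and every matching $M$ we have $R_{x,M}(x)\ge0$.*

**Proof:** Since $0\le t_e\le b_e$, the summand of $e$ in $H_M(x)$ is at most $-h^x_e$. Thus $H_M(x)\le-h^x\cdot\chi^M$, and so $R_{x,M}(x)\ge h^x\cdot x$.

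Consider a twin pair, with $\alpha=x_e\ge\beta=x_{\bar e}$. Since $9(\alpha-\beta)\ge3\alpha-5\beta$, we have $h^x_{\bar e}=-9b_e(\alpha-\beta)$. The contribution of the pair to $h^x\cdot x$ is therefore $b_e$ times the smaller of the two numbers
$$9\alpha(\alpha-\beta)-9\beta(\alpha-\beta)=9(\alpha-\beta)^2,$$
$$\alpha(5\alpha-3\beta)-9\beta(\alpha-\beta)=\alpha^2+(2\alpha-3\beta)^2.$$
Both are nonnegative. □

Let $x^i$ be the vector used in round $i$, and let $M^i$ be the matching found in that round. Write $R^i=R_{x^i,M^i}$, and let $a^i$ be its vector of coefficients. The following is the usual regret bound for online gradient descent [14]. We include the short proof.

**Lemma 5.3** *For every $z\in[0,1]^E$,*
$$\frac1{q^2}\sum_{i=1}^{q^2}R^i(z)\ge-\frac{36W}{p}.$$

**Proof:** Let $\gamma=1/(18Wq)$. Projecting onto $[0,1]$ does not increase the distance to $z_e$, so
$$(x^{i+1}_e-z_e)^2\le(x^i_e-z_e)^2-2\gamma a^i_e(x^i_e-z_e)+\gamma^2(a^i_e)^2.$$
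By (1), $|a^i_e|\le18W$. Summing over the rounds gives
$$\sum_ia^i_e(x^i_e-z_e)\le\frac1{2\gamma}+\frac{\gamma q^2(18W)^2}{2}=18Wq.$$
Summing over the at most $2n^2$ edges gives
$$\sum_i\big(R^i(x^i)-R^i(z)\big)\le36n^2Wq.$$
Each $R^i(x^i)$ is nonnegative by Lemma 5.2. Dividing by $q^2$ and using $q=pn^2$ completes the proof. □

## 6 Maximum Bidirected TSP

**Theorem 6.1** *Let $0<\varepsilon<1$. Given a complete bidirected graph on $n\ge2$ nodes with nonnegative integer weights at most $W$, we can find a Hamiltonian path whose weight is at least $40/57-\varepsilon$ times the maximum. The same holds for tours. The algorithm is deterministic and runs in time $n^{O(1/\varepsilon)}\cdot\mathrm{poly}(\log W)$.*

**Proof:** Average Lemma 5.1 over the $q^2$ rounds, and apply Lemma 5.3 with $z=\chi^{T^*}$. The heaviest path collection $F$ found by the algorithm then satisfies
$$57\,w(F)\ge\Big(40-\frac{96}{p}\Big)OPT.$$
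Since $96/(57p)\le2/p\le\varepsilon$, extending $F$ to a Hamiltonian path gives the first assertion.

For tours, we solve the instance by enumeration if $n<2/\varepsilon$. Otherwise, removing the lightest edge of an optimal tour loses at most a fraction $1/n\le\varepsilon/2$ of its weight. So it suffices to run the algorithm with $\varepsilon/2$ and to extend $F$ to a tour.

There are $p^2n^4$ rounds. Each makes at most $48pn^2$ replacements, and a replacement is found by examining $n^{O(p)}$ matchings. Step 2 takes polynomial time by Lemma 3.1. By induction, the coordinates of $x^i$ are integer multiples of $(18Wq)^{-(i-1)}$. All numbers therefore have length polynomial in $n$, $p$ and $\log W$. □

## 7 Maximum Asymmetric TSP and Compression

**Corollary 7.1** *For every fixed $\varepsilon>0$, maximum asymmetric TSP with nonnegative weights has a deterministic polynomial-time $(40/57-\varepsilon)$-approximation. In particular, it has a 0.701-approximation.*

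**Proof:** Give each vertex an in-end and an out-end. The edge from the out-end of $u$ to the in-end of $v$ gets the weight of the arc $(u,v)$. All other edges get weight zero. Every directed tour is then a bidirected tour of the same weight.

Take the bidirected tour given by Theorem 6.1, and discard its edges between two in-ends or two out-ends. This loses no weight. What remains is either a directed tour or a set of vertex-disjoint directed paths, which we complete to a directed tour. For the last assertion take $\varepsilon=1/2000$. □

In *maximum compression with reverse complements* we are given a set of strings. We seek a string that contains each of them or its reverse complement, and we maximize the total input length minus the length of this string. Yamano and Shibuya [13, Theorem 3] prove that a polynomial-time $\rho$-approximation for scaffolding gives a polynomial-time $\rho$-approximation for this problem. Scaffolding is the path problem of Theorem 6.1, with the edges of the prescribed perfect matching as the nodes. We conclude the following.

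**Corollary 7.2** *For every fixed $\varepsilon>0$, scaffolding with nonnegative weights and maximum compression with reverse complements have polynomial-time $(40/57-\varepsilon)$-approximations.* □
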